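# On the sharp order of convergence of the grid scheme for dimensional facilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mallozzi, Puerto and Rodríguez-Madrena proved that a grid discretization of their bilevel location-allocation problem with $\rho$ dimensional facilities converges, but gave no rate. We determine its worst-case order. We assume bounded densities, Lipschitz costs and utilities, a margin condition on ties, and an optimal solution that is a limit of contact-free solutions. For discs, ellipses and polygons in a polygonal region, the error on a square grid of mesh $h$ is then $O(h^{1/2^{\rho}})$, and it is $O(h^{1/2^{\rho-1}})$ if the region is convex. Both exponents are attained by discs. For $\ell_p$-balls with $2\le p<\infty$ in a polygon, the sharp exponent is $1/p^{\rho}$. A mesh doubly exponentially small in $\rho$ can be needed before the discrete problem is even feasible. Finally, for the same shapes and data, a relaxed scheme approximates the optimal value with error $O(h)$.

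## 1 Introduction

A facility that occupies an area competes with the other facilities for space as well as for customers. Mallozzi, Puerto and Rodríguez-Madrena [8] model this as a bilevel problem. A planner places $\rho$ given shapes in a region without overlap, and each customer then uses the cheapest facility. To solve the problem they replace each shape by the grid cells that it meets. They prove that the discrete optimal values converge, provided that every feasible placement can be perturbed into one without contacts. Their exact method and their heuristic both work on this discretization. We know of no earlier estimate of how fine the grid has to be.

The difficulty is that the scheme generally needs a gap of order $h$ between the facilities, while an optimal placement may have none. We must therefore find how far the facilities have to move in order to open every contact by $h$.

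Related questions have been studied in several fields. Whether a packing of discs in a polygonal container can move at all is decided by its linearized constraints [4]. Exponents of the form $2^{-k}$, caused by repeated squaring, occur in error bounds for convex quadratic and semidefinite systems [10, 13] and in bar frameworks that are rigid only at high order [5, 11]. Doubly exponential precision is needed to realize some disc graphs [9], and packing pieces bounded by segments and hyperbolic arcs is $\exists\mathbb R$-complete [1]. Our examples use the same idea of repeated squaring. Here it is produced solely by convex pieces that must not overlap inside a polygon, and we find the exact number of squarings that $\rho$ pieces can produce.

We make three contributions, under the regularity assumptions of Section 2.

First, we prove the error bound $O(h^{1/p^{m}})$ when some optimal solution is a limit of contact-free ones. The number $p$ measures the flatness of the shapes: it is $1$ for polygons and $2$ for ellipses. We have $m=\rho$ in general, and $m=\rho-1$ in a convex polygon.

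Second, we show that both exponents are attained for every $p\ge2$ and $\rho\ge2$, by instances that satisfy the hypothesis of the convergence theorem in [8]. In one of them, with seven unit discs, the discrete problem is infeasible on the grid $\frac1n\mathbb Z^2$ for every $n\le10^{76}$. We also show that the exponent is exponentially small for some families of unequal discs in a triangle or a square.

Third, we show that the loss can be avoided. If each shape is rounded inwards, the error in the optimal value is $O(h)$, with no assumption about contacts. Taşpınar and Kocuk [12] use a grid relaxation of this kind for circle packing. Our analysis of it rests on a known exact penalty property of reverse convex constraints [2].

Section 2 recalls the model and proves the separation theorem. Section 3 derives the order of convergence, and Section 4 constructs the extremal instances. Section 5 treats the relaxed scheme, and Section 6 concludes.

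## 2 The bilevel model and separation of the facilities

### 2.1 Bilevel model and assumptions

Throughout, $c$ and $C$ denote positive constants that depend only on the instance and may change from line to line.

We are given a compact region $\Omega\subset\mathbb R^2$ and compact facilities $P_1,\dots,P_\rho$, each the closure of a connected open set. The root point of $P_i$ is $0\in P_i$. We write $P_i^q=q+P_i$ and $\Omega_i=\{q:P_i^q\subseteq\Omega\}$. The set $\Gamma$ of *suitable solutions* consists of the tuples $Q=(q_1,\dots,q_\rho)\in\prod_i\Omega_i$ for which the sets $P_i^{q_i}$ have disjoint interiors. We assume $\Gamma\ne\emptyset$.

The demand density $D$ is a probability density on $\Omega$, and $B\ge0$ is the installation cost density. Both vanish outside $\Omega$. A customer at $q$ pays $a_i+u_i(q,q_i)$ to use facility $i$. The lower level allocates to $i$ the set $A_i(Q)$ of points outside the facilities for which $i$ is cheapest. Problem BL is to minimize over $\Gamma$ the function

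$$
\mathcal F(Q)=\sum_{i=1}^{\rho}\Big[I_i\Big(\int_{P_i^{q_i}}B\Big)+C_i\Big(\int_{A_i(Q)}D\Big)\Big]+L\Big(\sum_{i=1}^\rho\int_{P_i^{q_i}}D\Big),
$$

where $I_i$, $C_i$ and $L$ are nonnegative, nondecreasing costs of installation, congestion and lost demand. Its optimal value is $\mathcal F^*$.

The *clearance* $\delta(Q)$ is the least distance from a facility to another facility or to $\mathbb R^2\setminus\Omega$. We call $Q\in\Gamma$ *separated* if $\delta(Q)>0$.

**Definition 2.1.** A convex body $K$ (compact, with nonempty interior) has *order* $p\ge1$ if the following holds. Whenever $x\in K$ and $x+sw\notin K$ for all $s>0$, there is $\kappa=\kappa(x,w)>0$ such that $\operatorname{dist}(x+sw,K)\ge\kappa s^p$ for all small $s>0$.

A body of order $p$ also has every larger order. Convex polygons have order $1$. For $p\ge2$ the unit $\ell_p$-ball has order $p$: since $\|x\|_p\le1\le\|x+sw/2\|_p$, Clarkson's inequality [3] gives $\|x+sw\|_p^p\ge1+2\|sw/2\|_p^p$. By affine invariance, ellipses have order $2$.

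**Assumption 1 (shapes).** Each $P_i$ is a finite union of convex bodies of order $p$, called its pieces. Moreover $\Omega=\Pi\setminus\operatorname{int}P_0$, where $\Pi$ is a convex polygon and $P_0$ is a finite, possibly empty, union of such bodies. We put $m=\rho-1$ if $P_0=\emptyset$, and $m=\rho$ otherwise.

Every polygonal region, with or without holes, has this form.

**Assumption 2 (data).** The densities $B,D$ are bounded, and $I_i,C_i,L,u_i$ are Lipschitz on bounded sets. For all $Q\in\Gamma$, $i\ne j$ and $s>0$, the set
$$\{q:|a_i+u_i(q,q_i)-a_j-u_j(q,q_j)|\le s\}$$
has demand at most $Cs$.

For bounded $D$, this margin condition holds if $u_i(q,q_i)=|q-q_i|$, the $a_i$ are equal, and the root points are interior. Indeed, $|q_i-q_j|\ge c$ on $\Gamma$, so the part of this set in $\Omega$ lies in a strip of width $O(s)$. Under Assumption 2, problem BL has an optimal solution [8, Theorem 2.2].

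**Assumption 3 (contacts).** Some optimal solution is a limit of separated solutions.

The convergence theorem [8, Theorem 3.1] has the stronger hypothesis

$$\text{the separated solutions are dense in }\Gamma. \tag{H}$$

### 2.2 Separation via successive displacements

Put $q_0=0$. Under Assumption 1, the set $\Gamma$ is defined by finitely many constraints of two types:

$$\ell(q_i)\ge0,\qquad\qquad q_i-q_j\notin\operatorname{int}K. \tag{1}$$

In the first, $\ell$ is the affine function giving the signed distance from $P_i^{q_i}$ to the line of a side of $\Pi$. In the second, $0\le j<i\le\rho$ and $K=K_j-K_i$, for pieces $K_j$ of $P_j$ and $K_i$ of $P_i$. The clearance is the least of the *slacks* $\ell(q_i)$ and $\operatorname{dist}(q_i-q_j,K)$.

**Lemma 2.1.** *If planar convex bodies $K_1,K_2$ have order $p$, then so does $K=K_1+K_2$. In particular, the bodies in (1) have order $p$.*

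*Proof.* Let $x\in K$ and $|w|=1$, and suppose that the ray $x+sw$, $s>0$, misses $K$. Separating the ray from $K$ gives an outer unit normal $\nu$ at $x$ with $\langle\nu,w\rangle\ge0$. If the inequality is strict, the distance grows linearly in $s$.

Suppose that $\langle\nu,w\rangle=0$, and write $x=x_1+x_2$ with $x_i\in K_i$. Then $x_i$ maximizes $\langle\nu,\cdot\rangle$ on $K_i$, and the ray $x_i+sw$ misses $K_i$. Any $y\in K$ is a sum of points $y_i=x_i+\sigma_iw-\tau_i\nu\in K_i$ with $\tau_i\ge0$. If $\sigma_1+\sigma_2\le s/2$, then $|y-x-sw|\ge s/2$. Otherwise $\sigma_i\ge s/4$ for some $i$, and
$$|y-x-sw|\ge\tau_i\ge\operatorname{dist}(x_i+\sigma_iw,K_i)\ge\operatorname{dist}(x_i+sw/4,K_i)\ge\kappa(s/4)^p .$$
The third inequality follows from the convexity of the distance to $K_i$. ∎

**Theorem 2.1.** *Let Assumption 1 hold, and let $Q^*\in\Gamma$ be a limit of separated solutions. There is $\kappa>0$ such that, for every small $t>0$, some $Q(t)\in\Gamma$ satisfies*
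$$\|Q(t)-Q^*\|\le t,\qquad\delta(Q(t))\ge\kappa\,t^{p^m}.$$

*Proof.* We may suppose that $Q^*$ is not separated. Let $Q^n\to Q^*$ be separated. We split $Q^n-Q^*$ into displacements of decreasing size, and then choose new sizes for them.

Along a subsequence, there are orthonormal vectors $V^1,\dots,V^r\in\mathbb R^{2\rho}$ such that

$$Q^n-Q^*=\sum_{k=1}^r\lambda_k^nV^k,\qquad\lambda^n_k>0,\quad\lambda_1^n\to0,\quad\lambda^n_{k+1}/\lambda^n_k\to0. \tag{2}$$

This expansion is standard. Take for $V^1$ a limit of the normalized differences, subtract the projection onto $V^1$, and repeat with the residuals until they vanish along a subsequence.

Write $V^k=(v_1^k,\dots,v_\rho^k)$ and $v_0^k=0$. Consider the $m+1$ labels $1,\dots,\rho$ and, if $P_0\neq\emptyset$, also $0$. At stage $k$, put $i$ and $j$ in the same class if $v_i^l=v_j^l$ for all $l\le k$. Call $k$ *splitting* if this partition is strictly finer than at stage $k-1$. There is one class at stage $0$, so at most $m$ indices are splitting.

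For a small constant $\eta\in(0,1/2]$, define

$$t_1=\frac t2,\qquad t_{k+1}=\begin{cases}\eta\,t_k^p&\text{if $k$ is splitting,}\\ \eta\,t_k&\text{otherwise,}\end{cases}\qquad Q(t)=Q^*+\sum_{k=1}^rt_kV^k .$$

For $t\le1$ we have $\|Q(t)-Q^*\|\le t$, $\sum_{l>k}t_l\le2t_{k+1}$, and $t_{r+1}\ge\kappa t^{p^m}$ with $\kappa$ independent of $t$. It suffices to show that each slack at $Q(t)$ is at least $t_{r+1}$ when $\eta$ and $t$ are small. This is clear for slacks that are positive at $Q^*$.

**Claim.** *If $\Lambda$ is linear and $\Lambda(Q^n-Q^*)>0$ for large $n$, then $\Lambda(Q(t)-Q^*)\ge t_{r+1}$ for small $\eta$.*

*Proof of the Claim.* By (2), the first nonzero number $\Lambda(V^k)$ exists and is positive. Hence $\Lambda(Q(t)-Q^*)\ge t_k(\Lambda(V^k)-2\eta\|\Lambda\|)\ge\eta t_k\ge t_{r+1}$.

The Claim handles the active constraints of the first type. Consider one of the second type, so that $x=q_i^*-q_j^*\in\partial K$ and $x^n=q_i^n-q_j^n\notin K$. Since $x^n\ne x$, there is a first index $k$ with $w=v_i^k-v_j^k\ne0$. This index is splitting, and
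$$x^n=x+\lambda_k^n(w+o(1)). \tag{3}$$

Suppose first that the ray $x+sw$, $s>0$, misses $K$. The point $q_i(t)-q_j(t)$ is within $4t_{k+1}=4\eta t_k^p$ of $x+t_kw$. By Lemma 2.1, its distance from $K$ is at least $(\kappa(x,w)-4\eta)t_k^p\ge t_{k+1}\ge t_{r+1}$.

Suppose instead that $x+s_0w\in K$ for some $s_0>0$. The ray does not meet $\operatorname{int}K$, since otherwise (3) would give $x^n\in K$ for large $n$. So the segment $[x,x+s_0w]$ lies on a supporting line, with outer unit normal $\nu$. Choose $z\in\operatorname{int}K$ and write $x^n-x=\xi_nw+\zeta_n(z-x)$. By (3), $\xi_n\to0^+$ and $\zeta_n\to0$. The triangle with vertices $x$, $x+s_0w$, $z$ lies in $K$, so $\zeta_n<0$ for large $n$. Thus $\langle\nu,x^n-x\rangle>0$, and the Claim gives
$$\operatorname{dist}(q_i(t)-q_j(t),K)\ge\langle\nu,q_i(t)-q_j(t)-x\rangle\ge t_{r+1}.\qquad∎$$

## 3 Order of convergence of the discrete approximation scheme

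We use regular grids, as do the experiments in [8]. A *grid of mesh* $h\le1$ consists of axis-parallel square cells of side $h$, with any offset.

In the discretized problem DBL of [8], the root points $\bar Q=(\bar q_1,\dots,\bar q_\rho)$ are centers of cells. The $i$-th *cell facility* is the union of the cells whose interiors meet $\operatorname{int}P_i^{\bar q_i}$. The tuple $\bar Q$ is suitable for DBL if $\bar q_i\in\Omega_i$ for all $i$ and no cell belongs to two cell facilities. In that case $\bar Q\in\Gamma$.

Every remaining cell is allocated to a facility that is cheapest for its center. Ties may be broken in any way. The objective $\mathcal F_h(\bar Q)$ is computed like $\mathcal F$ from these unions of cells, with piecewise linear approximations of $I_i,C_i,L$. We take these approximations to have uniform error $O(h)$, as interpolation with step $h$ does. The optimal value is $\mathcal F_h^*$.

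**Lemma 3.1.** *Under Assumptions 1 and 2, for all $Q\in\Gamma$ and all $\bar Q$ suitable for DBL,*
$$|\mathcal F_h(\bar Q)-\mathcal F(Q)|\le C(h+\|\bar Q-Q\|).$$

*Proof.* Let $s=h+\|\bar Q-Q\|$. We use only two properties of the $i$-th cell facility. It contains every cell that lies in $P_i^q$ for all $q$ in the cell of $\bar q_i$, and it contains no cell disjoint from $P_i^{\bar q_i}$.

Discard the grid lines and the points within $3s$ of the boundary of a piece of some $P_i^{q_i}$. The pieces are convex, so the discarded area is $O(s)$. By the two properties, a remaining point lies in the $i$-th cell facility if and only if it lies in $P_i^{q_i}$.

Replacing a customer by the center of its cell, and $Q$ by $\bar Q$, changes each utility by $O(s)$. By the margin condition, this changes the cheapest facility only on a set of demand $O(s)$. Hence the arguments of $I_i,C_i,L$ in the two objectives differ by $O(s)$, and the result follows. ∎

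**Theorem 3.1.** *Let Assumptions 1–3 hold. For every grid of sufficiently small mesh $h$, problem DBL has a suitable solution, and each of its optimal solutions $\bar Q^*$ satisfies*
$$|\mathcal F_h^*-\mathcal F^*|\le Ch^{1/p^m},\qquad0\le\mathcal F(\bar Q^*)-\mathcal F^*\le Ch^{1/p^m}.$$

*Proof.* Apply Theorem 2.1 to the optimal solution in Assumption 3, with $\kappa t^{p^m}=3h$. Move each root point of $Q(t)$ to the center of a cell containing it. Each facility moves by at most $h/\sqrt2$. So the facilities stay in $\Omega$, and their mutual distances exceed the diameter $\sqrt2h$ of a cell. The new tuple is therefore suitable for DBL, and Lemma 3.1 gives $\mathcal F_h^*\le\mathcal F^*+C(t+h)$. The same lemma gives $\mathcal F^*\le\mathcal F(\bar Q^*)\le\mathcal F_h^*+Ch$. ∎

## 4 Instances with slow convergence

In this section the demand is uniform, $u_i(q,q_i)=|q-q_i|$, $a_i=1$, $I_i(\omega)=\omega$ and $C_i=L=0$. Root points are interior and $B$ is bounded, so Assumption 2 holds. We bound $\mathcal F(\bar Q)-\mathcal F^*$ from below for *every* $\bar Q$ suitable for DBL. By Lemma 3.1, the same bounds hold for $\mathcal F_h^*-\mathcal F^*$ up to a term $O(h)$.

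We first show that an oblique contact must be opened, whatever the offset of the grid.

**Lemma 4.1.** *Consider two discs of radii at least $r$, with disjoint interiors and at distance $g$. Suppose that both coordinates of the unit vector along their line of centers have absolute value at least $\theta>0$. If $h\le\theta r/3$ and no cell meets the interiors of both discs, then $g\ge\theta h/10$.*

*Proof.* From the midpoint of the gap, draw a segment of length $h/2$ perpendicular to the line of centers. At most one vertical and one horizontal grid line come within $\theta h/10$ of it. Each does so along a subsegment of length at most $h/5$. So some point of the segment is farther than $\theta h/10$ from all grid lines. Its distance from each disc is at most $g/2+h^2/(8r)\le g/2+\theta h/24$. This bound must be at least $\theta h/10$, for otherwise the cell containing the point meets both interiors. ∎

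### 4.1 Congruent facilities in a staircase

Fix $p\ge2$. Let $e_1=(3,4)/5$ and $e_2=(-4,3)/5$, with indices read modulo $2$. The facility is
$$P=\{\xi e_1+\zeta e_2:|\xi|^p+|\zeta|^p\le1\}.$$
It contains the unit disc, and equals it when $p=2$.

Put $z_1=0$ and $z_{k+1}=z_k+2e_k$. We call $(\alpha,\beta)$ the *$k$-th coordinates* of the point $z_k-\alpha e_{k-1}+\beta e_k$. Let $S_k$ be the square $[-1,1]^2$ in the $k$-th coordinates. In these coordinates its neighbours $S_{k-1}$ and $S_{k+1}$ have centers $(2,0)$ and $(0,2)$.

The *staircase* $\Sigma_\rho$ is the union of $S_1,\dots,S_\rho$ and two rectangles:

- $[1,\frac54]\times[-1,1]$ in the first coordinates;
- $[0,1]\times[1,\frac54]$ in the $\rho$-th coordinates.

It is a simple polygon with $O(\rho)$ vertices, all in $\frac1{20}\mathbb Z^2$. Its boundary contains the sides $\alpha=-1$ and $\beta=-1$ and the corner $(1,1)$ of every $S_k$. It also contains the point $(0,1)$ of $S_\rho$.

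When each square holds a centered copy of $P$, only the first copy can slide. Sliding it by $t$ lets the second slide by about $t^p$, the third by about $t^{p^2}$, and so on. The next lemma shows that no packing does better.

**Lemma 4.2.** *In any suitable placement of $\rho$ copies of $P$ in $\Sigma_\rho$, each $S_k$ contains exactly one center $q_k$. Its $k$-th coordinates satisfy*
$$0\le\alpha_1\le\tfrac14,\qquad0\le\alpha_k\le\alpha_1^{p^{k-1}},\qquad0\le\beta_k\le\alpha_k^p .$$

*Proof.* No center lies in the two rectangles, whose points are within $1/4$ of the boundary. A center in $S_k$ has $\alpha,\beta\ge0$, because of the two boundary sides. The $\ell_p$-diameter of $[0,1]^2$ is less than $2$, so each square contains at most one center, and hence exactly one. The corner $(1,1)$ gives $(1-\alpha_k)^p+(1-\beta_k)^p\ge1$, so $\alpha_k+\beta_k\le1$. The outer side of the first rectangle gives $\alpha_1\le1/4$.

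Define
$$\sigma_k=\frac{\beta_k+\alpha_{k+1}}2,\quad\tau_k=\frac{\alpha_k+\beta_{k+1}}2\quad(k<\rho),\qquad\sigma_\rho=\beta_\rho,\quad\tau_\rho=\alpha_\rho .$$
Then $\sigma_k+\tau_k\le1$, and
$$q_{k+1}-q_k=2(1-\sigma_k)e_k+2\tau_ke_{k-1}\qquad(k<\rho). \tag{4}$$
Consecutive facilities do not overlap, and the interior of the last one avoids the point $(0,1)$. Therefore
$$N_k:=(1-\sigma_k)^p+\tau_k^p\ge1\qquad(1\le k\le\rho). \tag{5}$$
It follows that $\sigma_k\le\tau_k^p\le\tau_k^2\le\tau_k$. In particular $\beta_\rho\le\alpha_\rho^p$.

Let $d_k=\alpha_k-\beta_k$. We have $d_\rho\ge0$ and $d_k-d_{k+1}=2(\tau_k-\sigma_k)\ge0$. So all $d_k$ are nonnegative, and for $k<\rho$,
$$\tau_k(1-\tau_k)\le\tau_k-\sigma_k\le\alpha_k/2 . \tag{6}$$
Suppose inductively that $\alpha_k\le1/4$, with $k<\rho$. From (6) and $\sigma_k+\tau_k\le1$ we get $\tau_k\le9/16$. Since $\tau(1-\tau)>1/8$ on $[1/6,5/6]$, it follows that $\tau_k<1/6$. Now (6) gives $\tau_k\le\frac35\alpha_k$, and so
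$$\beta_k+\alpha_{k+1}=2\sigma_k\le2(3/5)^p\alpha_k^p\le\alpha_k^p .$$
This continues the induction and proves the lemma. ∎

**Lemma 4.3.** *Hypothesis (H) holds for $\rho$ copies of $P$ in $\Sigma_\rho$.*

*Proof.* Fix $Q\in\Gamma$. We first check that a tuple close enough to $Q$ is suitable and separated if
$$\alpha_1<\tfrac14,\qquad\alpha_k>0,\quad\beta_k>0,\quad N_k>1\quad\text{for all }k. \tag{7}$$
By Lemma 4.2 and (7), facility $k$ lies in the open square $(-1,\frac54)^2$ of the $k$-th coordinates. It misses the quadrant $\alpha,\beta\ge1$, because at $Q$
$$(1-\alpha_k)^p+(1-\beta_k)^p\ge(3/4)^p+1-p4^{-p}>1 .$$
Facility $\rho$ also misses the quadrant $\alpha\le0$, $\beta\ge1$, because $N_\rho>1$. What is left of the open square lies in $\operatorname{int}\Sigma_\rho$. Consecutive facilities are disjoint by (7). The vectors (4) have positive components in the basis $e_1,e_2$, so the other pairs of centers are farther apart still.

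It remains to reach (7) by arbitrarily small changes. The variable $\alpha_k$ occurs only in $N_k$ and $N_{k-1}$. The first is strictly increasing in $\alpha_k$ and the second is strictly decreasing.

Suppose that $\alpha_1=1/4$. If $\alpha_l>0$, $\beta_l=0$ and $N_l=1$, then $\sigma_l>0$, so $l<\rho$ and $\alpha_{l+1}>0$. Hence there is a first index $k$ with $\beta_k>0$ or $N_k>1$, and $\alpha_1,\dots,\alpha_k$ are positive. If $\beta_k>0$, subtract the same small number from $\alpha_k$ and $\beta_k$. For $l=k$, and for $l=k-1$ if $k>1$, this lowers $\sigma_l$ and $\tau_l$ equally. That raises $N_l$, because $1-\sigma_l>\tau_l$. So we may suppose $N_k>1$. Now lower $\alpha_k,\alpha_{k-1},\dots,\alpha_1$ in turn by sufficiently small amounts. Each change creates the slack needed for the next. We obtain $\alpha_1<1/4$, with (5) and nonnegativity preserved.

Once $\alpha_1<1/4$, raise $\alpha_1,\dots,\alpha_\rho$ in turn by sufficiently small amounts. This makes $\alpha_k>0$ and $N_k>1$ for every $k$. Finally raise all $\beta_k$ slightly. ∎

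**Theorem 4.1.** *For every $p\ge2$ there are instances satisfying Assumptions 1–3 and (H), with $B$ affine on $\Omega$, that have the following properties.*

1. *For $\rho\ge1$, the facilities are $\rho$ copies of $P$ and $\Omega=\Sigma_\rho$. On each grid with vertex set $h\mathbb Z^2$, $1/h\in\mathbb N$, every $\bar Q$ suitable for DBL satisfies*
$$\mathcal F(\bar Q)-\mathcal F^*\ge\tfrac34\,(h/10)^{1/p^{\rho}} .$$
*No such $\bar Q$ exists if $h>10\cdot4^{-p^\rho}$.*

2. *For $\rho\ge2$, the facilities are $\rho-1$ copies of $P$ and one polygon with a hole, and $\Omega$ is a square. On every grid of mesh $h\le1/10$, every $\bar Q$ suitable for DBL satisfies*
$$\mathcal F(\bar Q)-\mathcal F^*\ge\tfrac34\,(h/20)^{1/p^{\rho-1}} .$$
*No such $\bar Q$ exists if, in addition, $h>20\cdot4^{-p^{\rho-1}}$.*

*Proof.* In both cases take $B(q)=(M-\langle q,e_1+e_2\rangle)/\operatorname{area}(P)$ on $\Omega$, with $M$ large enough that $B\ge0$.

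1. Hypothesis (H) is Lemma 4.3, and it implies Assumption 3. By the central symmetry of $P$, the objective is a constant plus $\sum_k(\alpha_k-\beta_k)$. By Lemma 4.2, the suitable solution $(z_1,\dots,z_\rho)$ is optimal and
$$\mathcal F(Q)-\mathcal F^*\ge\alpha_1-\beta_1\ge\tfrac34\alpha_1\ge\tfrac34\beta_\rho^{1/p^\rho}. \tag{8}$$
The cell center $h(k+\frac12,l+\frac12)$ has components $(6k+8l+7)h/10$ and $(-8k+6l-1)h/10$ along $e_1$ and $e_2$. These are odd multiples of $h/10$. The components of $z_\rho$ are integers, and hence even multiples of $h/10$. Thus $\beta_\rho\ge h/10$. The assertions follow from (8) and $\beta_\rho\le4^{-p^\rho}$.

2. Let $R=2\rho+5$ and $\Omega=[-R,R+\frac12]^2$. The last facility is the frame $[-R,R]^2\setminus\operatorname{int}\Sigma_{\rho-1}$, rooted at an interior point. Its possible translations are $w\in[0,\frac12]^2$.

The center of a copy of $P$ is at distance at least $1$ from $\partial\Omega$, so it lies in the hole of the frame. By connectedness, so does the whole copy. Hence $\Gamma$ is the product of $[0,\frac12]^2$ and the set of packings of $\Sigma_{\rho-1}$, and (H) follows from Lemma 4.3. In coordinates attached to the frame, $\mathcal F$ is a function of $w$ plus $\sum_k(\alpha_k-\beta_k)$. So (8) holds with $\rho-1$ in place of $\rho$.

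In the $(\rho-1)$-th coordinates, the last copy of $P$ contains the unit disc centered at $(\alpha_{\rho-1},\beta_{\rho-1})$. The frame contains the disc of radius $\frac12$ centered at $(\alpha_{\rho-1},-\frac32)$. These discs are at distance $\beta_{\rho-1}$. Lemma 4.1, with $\theta=3/5$ and $r=1/2$, gives $\beta_{\rho-1}\ge h/20$. We conclude as before. ∎

Thus neither exponent in Theorem 3.1 can be improved for $p,\rho\ge2$, even under (H). The case $p=2$, $\rho=7$ of part 1 is the example mentioned in the introduction, since $4^{128}/10>10^{76}$.

### 4.2 Discs in convex regions

The preceding instances use a nonconvex region or a nonconvex facility. We now show that the slow convergence persists when everything is convex. For these instances we verify Assumption 3, but we do not claim (H).

Let $\Omega$ be a convex polygon, let the facilities be discs rooted at their centers, and fix $Q^*\in\Gamma$. The *contact inequalities* for $v=(v_i)$ are

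- $\langle q_i^*-q_j^*,v_i-v_j\rangle\ge0$, when discs $i$ and $j$ touch;
- $\langle n,v_i\rangle\ge0$, when disc $i$ touches a side with inner normal $n$.

A set $J'$ of discs *holds* $J\subseteq J'$ if the contact inequalities involving only discs of $J'$ force $v_i=0$ for all $i\in J$. Write $\|v\|_J=\max_{i\in J}|v_i|$.

**Lemma 4.4.**

1. *If $J'$ holds $J$, then $\|v\|_J\le C\|v\|_{J'}^2$ whenever $Q^*+v\in\Gamma$.*
2. *Let $B$ be the indicator function of $\Omega\setminus U$, where $U=\bigcup_iP_i^{q_i^*}$. Then $\mathcal F^*=\mathcal F(Q^*)=0$. Every $Q\in\Gamma$ satisfies $\mathcal F(Q)\ge c\|Q-Q^*\|$, after relabelling discs of equal radius.*

*Proof.* 1. If $Q^*+v\in\Gamma$, the inequalities for the sides hold, and touching pairs satisfy $\langle q_i^*-q_j^*,v_i-v_j\rangle\ge-\frac12|v_i-v_j|^2$. Hoffman's theorem [6] bounds the distance to the solution set of a consistent system of linear inequalities by a constant times the largest violation. Apply it to the contact inequalities of $J'$.

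2. If $\mathcal F(Q)=0$, each open disc lies in a component of $\operatorname{int}U$, that is, in one of the original open discs. Taking the radii in decreasing order shows that $Q$ is a relabelling of $Q^*$. A small displacement $v_i$ moves an area of at least $c|v_i|$ out of the original position of disc $i$. Only $O(|v_i|^{3/2})$ of that area lies in the other original discs. This proves the bound near each zero of $\mathcal F$, and compactness gives it elsewhere. ∎

*Example 1 (a triangle).* Let $\rho\ge2$, and let $s=0.7548\ldots$ solve $s^3+s^2=1$. Consider the wedge at the origin with angle
$$\phi=\arctan\frac{s^2}2+\arctan\frac{s(1+2s)}2\approx59.35^\circ .$$
Its sides are $W_0$, the positive horizontal axis, and $W_1$. Let $f_j$ and $n_j$ be the unit direction and inner unit normal of $W_j$, with indices modulo $2$. For $0\le k<\rho$, disc $k$ has radius $s^k$ and center
$$q_k^*=s^k\big(2s^{-2}f_k+n_k\big)=s^k\big(2s^{-1}f_{k+1}+(1+2s)n_{k+1}\big).$$
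The two expressions agree. By the equation for $s$, both have length $s^k(1+s^2)/(1-s^2)$, and their angles with the respective sides add up to $\phi$.

Disc $k$ touches $W_k$. It touches disc $k+1$, because $q_k^*-q_{k+1}^*=s^k(1+s)n_{k+1}$. It touches disc $k+2$, because $q_{k+2}^*=s^2q_k^*$. It is disjoint from disc $k+j$ for $j\ge3$, because $|q_k^*|(1-s^j)>s^k(1+s^2)$.

Close the wedge with the common tangent of discs $0$ and $1$ whose outer normal is
$$\nu=\sqrt{1-\gamma^2}\,f_1-\gamma n_1,\qquad\gamma=\frac{1-s}{1+s}.$$
This vector makes acute angles, of about $8^\circ$ and $67^\circ$, with $f_1$ and $f_0$. So we obtain a triangle $\Omega$. The other discs are contractions of discs $0$ and $1$ towards the origin, so they lie in $\Omega$ and miss the third side.

Let $J_k=\{0,\dots,k\}$. We claim that $J_{k+1}$ holds $J_k$ for $k\le\rho-2$. For $l\le k$, the contact inequalities give
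$$\langle n_l,v_l\rangle\ge0,\qquad\langle n_{l+1},v_l\rangle\ge\langle n_{l+1},v_{l+1}\rangle\ge0 .$$
So $v_l$ lies in the wedge. For $l\le1$, the third side gives $\langle\nu,v_l\rangle\le0$, whence $v_l=0$. For $l\ge2$ we have $v_{l-2}=0$ by induction, so $\langle q_l^*,v_l\rangle\le0$. The wedge is acute, so again $v_l=0$.

To separate the discs, take $k=\rho-1,\dots,1$ in turn. Slide disc $k$ slightly along $W_k$ towards the origin. This opens its contacts with disc $k-1$ and with disc $k-2$ (with the third side, if $k=1$). Then lift it off $W_k$. Finally move disc $0$ off its two sides. Hence $Q^*$ is a limit of separated solutions.

*Example 2 (a square).* Let $\rho\ge5$, $b=\lceil\rho/2\rceil-1$ and $\Omega=[0,3]^2$. Let $E_k$ and $F_k$ be discs of radius $2^{-k}$. For even $k$ their centers are $2^{-k}(2,1)$ and $2^{-k}(4,1)$. For odd $k$ they are $2^{-k}(1,2)$ and $2^{-k}(1,4)$. Let $G$ have center $(\sqrt6-1,\sqrt6)$ and radius $3-\sqrt6$. The facilities are $G,E_0,\dots,E_b,F_1,\dots,F_b$, with $F_b$ omitted if $\rho$ is odd.

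The discs $E_0$ and $F_0$ touch and lie in $x\ge1$. All $E_k,F_k$ with $k\ge1$ lie in $x\le1$, except $F_2$, which touches $E_0$ and misses $F_0$. By self-similarity these discs form a packing, whose touching pairs are $E_kE_{k+1}$, $E_kF_k$ and $E_kF_{k+2}$. They touch the bottom side for even $k$ and the left side for odd $k$, and $E_0$ also touches the right side. Direct substitution shows that $G$ touches $E_0$, $F_1$ and the top side. It lies above all the other facilities.

Let $J_k$ consist of $G$ and the facilities of index at most $k$. We claim that $J_{k+1}$ holds $J_k$ for $1\le k<b$. For even $l\le k$, the bottom side makes the vertical components of $v(E_l)$ and $v(F_l)$ nonnegative. The horizontal components satisfy
$$v^x(F_l)\ge v^x(E_l)\ge v^x(E_{l+1})\ge0,$$
where $F_0$ is ignored. Odd $l$ is symmetric. So all these vectors lie in the first quadrant, and the right side gives $v^x(E_0)=0$. The three contacts of $G$ then give
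$$\langle(\sqrt6-\tfrac32,\sqrt6-2),v(G)\rangle\ge0,\qquad\langle(\sqrt6-3,\sqrt6-1),v(G)\rangle\ge0,\qquad v^y(G)\le0 .$$
Hence $v(G)=0$. It follows that $v(F_1)=v(E_0)=0$, and then that $v(E_1)=0$. For $l\ge2$ we argue by induction. The contact of $F_l$ with $E_{l-2}$ has direction $(4,3)$ or $(3,4)$, and forces $v(F_l)=0$. The contacts of $E_l$ with $F_l$ and $E_{l-1}$ then force $v(E_l)=0$.

To separate the discs, take $E_b,F_b,\dots,E_1,F_1$ in turn. Slide each slightly along its side towards the origin, and lift it off. Then do the same with $G$, sliding left, and move $E_0$ inwards. Again $Q^*$ is a limit of separated solutions.

**Theorem 4.2.** *With $B$ as in Lemma 4.4, both examples satisfy Assumptions 1–3 with $p=2$. On every grid of sufficiently small mesh $h$, every $\bar Q$ suitable for DBL satisfies*
$$\mathcal F(\bar Q)-\mathcal F^*\ge c\,h^{1/2^{\rho-1}}\ \text{ in the triangle},\qquad\mathcal F(\bar Q)-\mathcal F^*\ge c\,h^{1/2^{\lceil\rho/2\rceil-2}}\ \text{ in the square}.$$

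*Proof.* In both examples $Q^*$ is optimal and is a limit of separated solutions, so the assumptions hold. Relabel as in Lemma 4.4 and put $v=\bar Q-Q^*$. It suffices to bound $\|v\|$ from below, and we may suppose that it is smaller than a fixed constant.

In the triangle, iterating Lemma 4.4 gives $|v_0|\le C\|v\|_{J_1}^2$ and $\|v\|_{J_1}\le C\|v\|^{2^{\rho-2}}$. Since $\langle n_1,v_1\rangle\ge0$, the distance between discs $0$ and $1$ is at most
$$\langle n_1,v_0-v_1\rangle+\tfrac12|v_0-v_1|^2\le|v_0|+2\|v\|_{J_1}^2\le C\|v\|^{2^{\rho-1}} .$$
In the square, the distance between $G$ and $E_0$ is at most $2\|v\|_{J_1}\le C\|v\|^{2^{b-1}}$. In both cases the line of centers is close to a fixed direction parallel to neither axis. By Lemma 4.1, the distance is at least $ch$. ∎

## 5 A relaxed scheme with linear convergence

We change problem DBL in two ways. The root point $\bar q_i$ may be the center of any cell that meets $\Omega_i$. The $i$-th cell facility now consists of the cells contained in $P_i^q$ for every $q$ in the cell of $\bar q_i$. As before, no cell may belong to two cell facilities, and the allocation and the objective are computed from the cells.

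Call this problem RBL, and its optimal value $\mathcal R_h^*$. Only the candidate cells and the cell facilities have changed, so the mixed-integer model of [8, Section 4.1] keeps its form. Lemma 3.1 remains valid, because the new cell facilities have the two properties used in its proof.

The next lemma is a form of the known exact penalty and error bound property of reverse convex constraints [2, 7]. We include a proof that does not need differentiability.

**Lemma 5.1.** *Let $g_1,\dots,g_N:\mathbb R^d\to\mathbb R$ be convex, let $f=\max\{0,-g_1,\dots,-g_N\}$, and let $X$ be bounded. There are $\varepsilon,T>0$ such that every $x\in X$ with $f(x)\le\varepsilon$ is within distance $Tf(x)$ of a zero of $f$.*

*Proof.* For each nonempty set $S$ of indices for which it is possible, choose $z_S$ with $g_e(z_S)<0$ for all $e\in S$. Choose $\mu>0$ such that all these values are at most $-2\mu$. Let $R>0$ bound $|y-z_S|$ for all these $S$ and all $y$ within distance $1$ of $X$. Put $T=2R/\mu$ and $\varepsilon=\min\{\mu,1/T\}$.

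Let $y$ minimize $f(y)+|y-x|/T$. Then $|y-x|\le Tf(x)\le1$ and $f(y)\le\mu$. Suppose that $f(y)>0$, and let $S=\{e:g_e(y)=-f(y)\}$. Then $z_S$ is defined. For $e\in S$ and $\lambda>0$, convexity gives
$$g_e(y+\lambda(y-z_S))\ge g_e(y)+\lambda\big(g_e(y)-g_e(z_S)\big)\ge g_e(y)+\lambda\mu .$$
For small $\lambda$, this move lowers $f$ by at least $\lambda\mu$ and raises the second term by at most $\lambda\mu/2$. This contradicts the choice of $y$, so $f(y)=0$. ∎

**Theorem 5.1.** *Let Assumption 2 hold, and let Assumption 1 hold with arbitrary convex bodies as pieces. For every grid of sufficiently small mesh $h$,*
$$|\mathcal R_h^*-\mathcal F^*|\le Ch .$$
*Every optimal solution of RBL is within distance $Ch$ of some $Q\in\Gamma$ with $\mathcal F(Q)\le\mathcal F^*+Ch$.*

*Proof.* Neither the description (1) nor Lemma 3.1 uses the order of the pieces. Round the root points of an optimal solution $Q^*$ of BL to the centers of their cells. The resulting cell facilities lie in the sets $P_i^{q_i^*}$, so the rounded tuple is feasible for RBL. By Lemma 3.1, $\mathcal R_h^*\le\mathcal F^*+Ch$.

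Choose $r>0$ such that each piece $K_i$ contains a disc of radius $r$, and call its center $o_i$. For $K=K_j-K_i$ and $o=o_j-o_i$, write the second constraint in (1) as
$$\gamma_{K-o}(q_i-q_j-o)-1\ge0,$$
where $\gamma$ denotes the Minkowski functional. All constraints of $\Gamma$ now have the form $g_e\ge0$, with $g_e$ convex and Lipschitz.

Let $\bar Q$ be feasible for RBL. We show that $g_e(\bar Q)\ge-Ch$ for every $e$. A constraint involving only one facility $i$ holds at some point of the cell of $\bar q_i$, so the bound is clear.

For a constraint involving two facilities, shrink $K_i$ and $K_j$ about $o_i$ and $o_j$ by the factor $1-3h/r$. The $3h$-neighbourhood of each shrunken piece lies in the original piece. If the shrunken pieces met when placed at $\bar q_i$ and $\bar q_j$, a cell containing a common point would belong to both cell facilities. So they are disjoint, which means that $g_e(\bar Q)>-3h/r$.

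By Lemma 5.1 there is $Q\in\Gamma$ with $\|Q-\bar Q\|\le Ch$. If $\bar Q$ is optimal for RBL, Lemma 3.1 gives $\mathcal F^*\le\mathcal F(Q)\le\mathcal R_h^*+Ch$. Together with the first paragraph, this proves both assertions. ∎

## 6 Conclusions

Under Assumptions 1–3, with $p\ge2$ and $\rho\ge2$, the worst-case order of the scheme of [8] on square grids is exactly $1/p^{\rho}$. In convex polygons it is exactly $1/p^{\rho-1}$. The loss comes from opening contacts, and it occurs even without congestion costs. All constants depend on the instance, and our examples rely on exact fits, so they describe the worst case rather than typical behaviour.

The relaxed scheme restores linear convergence of the optimal value. Its solutions may violate the constraints by $O(h)$. We prove that a nearby suitable solution exists, but we do not give an efficient method for finding it. It also remains open whether the exponent for discs alone in a square is closer to $2^{-(\rho-1)}$ or to $2^{-(\lceil\rho/2\rceil-2)}$, and how small it can be for congruent discs in a convex polygon.
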